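\documentclass[12pt,a4paper,3p]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newdefinition{framework}{Framework}[section]
\newdefinition{defn}{Definition}[section]
\newdefinition{rem}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newproof{proof}{Proof}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{frontmatter}
\title{Learning Linear Kolmogorov PDEs with Kinked Payoffs in Fixed Dimension: Random Lattices versus Scrambled Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solution of a linear Kolmogorov partial differential equation (PDE) can be learned by empirical risk minimization (ERM) on $n$ simulated payoffs. Xiao, Fu and Wang obtained the generalization error $O(n^{-1+\epsilon})$ with scrambled nets, assuming a smooth payoff and a smooth network. We study both assumptions, in fixed dimension $d$ and for exact minimizers. Suppose that the transition density is known, smooth and rapidly decreasing, and that the networks have bounded derivatives up to a sufficiently high order. Let the payoff have kinks on finitely many unknown hyperplanes whose normals span $k$ dimensions. We prove that density-weighted ERM on a random lattice exceeds the best possible $L^2$ error by $O(n^{-1-1/k+\epsilon})$ in probability. When the approximation error is negligible, the median of nine runs has mean squared error $O(n^{-2-2/k+\epsilon})$, which is $O(n^{-4+\epsilon})$ for a basket option on any number of assets. For jumps in place of kinks the bound is $O(n^{-2+\epsilon})$. No algorithm using $n$ payoff values has better worst-case exponents on these classes. In contrast, for smooth networks with a free intercept, scrambled Sobol' points give a mean squared error of order at least $n^{-1-3/(d+1)}$ on the rainbow put of Xiao, Fu and Wang when $d\ge3$. For bounded ReLU networks of width at least four and $d\ge 3$, we give a heat equation with a linear payoff on which their mean squared error is $n^{-1}$ up to logarithms, so that they do not improve the Monte Carlo exponent.
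\end{abstract}
\end{frontmatter}

\section{Introduction}
Linear Kolmogorov partial differential equations (PDEs) describe diffusion in physics and option prices in finance. Their solutions are conditional expectations of a payoff, so they can be computed by regression on simulated data. Beck et al.~\cite{Beck} carried out this regression with neural networks. Berner et al.~\cite{BGJ} and Xiao and Wang~\cite{XW} bounded the error of empirical risk minimization (ERM) when the data are independent Monte Carlo (MC) samples.

The data are simulated, so their distribution over the sample space can be designed. Quasi-Monte Carlo training points were analyzed for smooth targets in \cite{MR,Longo,Keller}. Xiao, Fu and Wang~\cite{XFW} brought randomized quasi-Monte Carlo (RQMC) points to Kolmogorov PDEs and obtained the mean generalization error $O(n^{-1+\epsilon})$ from $n$ points of a scrambled net; see \cite{Ouyang} for nonlinear equations. Their theorem requires a smooth payoff and a smooth activation function. It therefore leaves out the usual option payoffs, including the rainbow put in their own experiments, and the ReLU networks of \cite{BGJ,XW}.

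Nonsmooth payoffs are a well-known difficulty for RQMC. For discontinuities that are not parallel to the axes, the known exponents of scrambled nets tend to the MC exponent as the dimension grows \cite{HeWang,Liu}. Preintegration \cite{Griewank} restores smoothness, but it uses the structure of the payoff and has to locate the kink.

In this paper, we show that flat kinks need not be located. We place a random lattice directly in the space of initial and terminal states, where the kinks of piecewise linear payoffs are flat, and weight the loss by the transition density. The design does not depend on the payoff. Assume that the density is known, smooth and rapidly decreasing, that the networks have enough bounded derivatives, and that the approximation error is negligible. If the normals of the kinks span $k$ dimensions, the median of nine runs then has mean squared error
\[
O(n^{-2-2/k+\epsilon}).
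\]
The exponent is optimal in the worst case among all algorithms that use $n$ payoff values, including adaptive ones (Theorems \ref{thm:main} and \ref{thm:optimal}). We also show that the scheme of \cite{XFW} is far from this rate. An oblique kink in the payoff leaves scrambled Sobol' points a gain over MC whose exponent vanishes as $d$ grows (Theorem \ref{thm:kink}). Three spare ReLU neurons can remove the gain in the exponent altogether, already for $d=3$ and a linear payoff (Theorem \ref{thm:relu}). All results are asymptotic in $n$ for fixed $d$ and concern exact minimizers.

Several tools come from earlier work. Fourier transforms of polyhedra are estimated with the divergence theorem in \cite{BCT}. Suitable lattices are known to have discrepancy $n^{-1}$, up to logarithms, for polyhedra with prescribed facet directions \cite{Skriganov,CGT}, and the jump case of our cubature estimate is essentially that fact. Medians of random lattice rules are due to Goda and L'Ecuyer~\cite{GL}, and lattices scaled to large boxes are studied in \cite{NS}. The optimality proof uses Bakhvalov's method of hidden bumps \cite{Novak}, as in \cite{BGV}. To our knowledge, the optimal exponent for kinks, its attainment by ERM, and the two lower bounds for learning with scrambled nets are new.

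Section \ref{sec:pre} sets up the learning problem and the two sampling methods. Section \ref{sec:main} proves the rates and applies them to heat and Black--Scholes equations. Section \ref{sec:conc} discusses what remains open. Two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Learning framework for nonsmooth payoffs}
Consider
\begin{equation}\label{eq:pde}
\partial_tu=\tfrac12\mathrm{Trace}(\sigma\sigma^{*}\nabla_x^2u)+\mu\cdot\nabla_xu,\qquad u(0,\cdot)=\varphi .
\end{equation}
By the Feynman--Kac formula, $u(T,x)=\E[\varphi(S_T)\mid S_0=x]$, where $dS_t=\mu(S_t)dt+\sigma(S_t)dB_t$. We want $u(T,\cdot)$ on $[a,b]^d$. Section \ref{sec:app} verifies the following framework for the standard examples.

\begin{framework}\label{frame}
The input $X$ is uniform on $[a,b]^d$. Given $X=x$, the state $S\in\R^D$ has a known density $p(x,s)$, which is $C^\infty$ in $(x,s)$. There is $c>0$ such that, for every multi-index $\beta$,
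\begin{equation}\label{eq:density}
|\partial^\beta p(x,s)|\le C_\beta\exp\big(-c\log^2(2+|s|)\big).
\end{equation}
The target is $f^*(x)=\int\varphi(s)p(x,s)\,ds$ and the risk is $\cL(f)=\E(f(X)-\varphi(S))^2$. We write $\norm{f}^2=\E f(X)^2$ and $N=d+D$.
\end{framework}

\begin{defn}\label{def:type}
Let $1\le k\le D$ and $r\in\{0,1\}$. A payoff $\varphi$ is of \emph{type $(k,r)$} if the following hold.
\begin{enumerate}
\item[(i)] There are $M$ hyperplanes whose normals lie in a subspace of dimension $k$. On each open cell $P$ into which they cut $\R^D$, the payoff agrees with some $\varphi_P\in C^\infty(\R^D)$ satisfying $|\partial^\beta\varphi_P(s)|\le C_\beta(1+|s|)^{C_\beta}$ for all $\beta$.
\item[(ii)] If $r=1$, then $\varphi$ is continuous.
\end{enumerate}
We call $M$ and $(C_\beta)$ the constants of $\varphi$, and we put
\[
\alpha=1+r/k\in[1,2].
\]
\end{defn}

Basket calls and puts have type $(1,1)$, digital baskets have type $(1,0)$, and calls and puts on a minimum or maximum have type $(D,1)$. Every ReLU network is a payoff of type $(k,1)$ if its first weight matrix has rank at most $k$. By \eqref{eq:density}, each norm $\norm{f^*}_{C^J}$ is bounded in terms of $p$ and the constants of $\varphi$. We write $y_+^1=\max(y,0)$ and $y_+^0=\bm 1\{y>0\}$.

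A hypothesis class $\cH$ is a compact subset of $C([a,b]^d)$, and it may depend on $n$. Put
\[
A(\cH)=\min_{f\in\cH}\norm{f-f^*}.
\]
We call $\cH$ \emph{$(J,B)$-smooth} if $\norm{f}_{C^J}\le B$ for all $f\in\cH$. We say that it has a \emph{free intercept} if, whenever $f\in\cH$ and $\norm{f-f^*}<1$, we have $f+c\in\cH$ for all sufficiently small $|c|$.

\begin{rem}\label{rem:class}
The class used in \cite{XFW} consists of swish networks with a fixed structure and bounded parameters. For every $J$ it is $(J,B)$-smooth with some $B$.

One can also make $A(\cH)$ arbitrarily small without increasing $B$. Fix $B_0>1+\norm{f^*}_{C^J}$. Take the swish networks with one hidden layer of a given width and all parameters except the output bias bounded by $R$. Keep those for which $|\E f(X)|$ and all derivatives of orders $1,\dots,J$ are bounded by $B_0$. This class is compact, has a free intercept, and is $(J,B)$-smooth with $B$ independent of the width and of $R$. Such networks are dense in $C^J$ \cite[Theorem 4.1]{Pinkus}, so $A(\cH)\to0$ as the width and $R$ grow. The convergence is uniform over payoffs with common constants, since their targets form a precompact subset of $C^J$.
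\end{rem}

\subsection{Two randomized quasi-Monte Carlo methods}
\emph{Scrambled nets.} The scheme of \cite{XFW} writes $X=a+(b-a)U_{1:d}$ and $\varphi(S)=F(U)$ with $U$ uniform on $(0,1)^N$. The last $D$ coordinates of $U$ generate Gaussian increments through the inverse normal distribution function $\Phi^{-1}$. For a scrambled net $\bm u_1,\dots,\bm u_n$ with inputs $\bm x_i$, let $f^{\rm net}_{n}$ minimize
\[
\cL^{\rm net}_n(f)=\frac1n\sum_{i=1}^n\big(f(\bm x_i)-F(\bm u_i)\big)^2
\]
over $\cH$. Throughout, minimizers are arbitrary measurable selections.

We use base $2$, $n=2^m$ and a fixed $t$. A $(t,m,N)$-net has exactly $2^t$ points in every dyadic box of volume $2^{t-m}$ \cite{Nied}. We call it \emph{separated} if no dyadic box of volume $2^{-m-t}$ contains two of its points. Scrambling means Owen's nested scrambling \cite{Owen95}: each digit of each coordinate is flipped according to a fair coin, with one independent coin for every coordinate and every string of preceding digits.

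The first $2^m$ Sobol' points are separated. To see this, let $e_j$ be the degree of the polynomial for coordinate $j$, so that $t=\sum_j(e_j-1)$. By \cite{Tezuka}, a dyadic box whose depths are multiples of the $e_j$ and sum to $m'$ contains exactly one of the first $2^{m'}$ points. Every dyadic box of volume $2^{-m-t}$ lies in such a box with $m'\ge m$.

\emph{Weighted random lattices.} Let $n$ be prime. Draw $\bm z$ uniformly from $\{0,\dots,n-1\}^N$ and, independently, $\bm\gamma$ uniformly from $[0,1)^N$. Put
\[
\bm v_i=(i\bm z/n+\bm\gamma)\bmod1,\qquad 1\le i\le n.
\]
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $\zeta:\R^D\to[0,1]$ that equals $1$ on $[-1,1]^D$ and has support in $(-2,2)^D$. With $\rho=\exp((\log n)^{2/3})$ and $\chi$ acting on each coordinate, define
\begin{gather*}
x(v)=a+(b-a)\chi(v_{1:d}),\qquad s(v)=\rho\,(4v_{(d+1):N}-2),\\
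w(v)=(4\rho)^D\,\zeta(s(v)/\rho)\,p(x(v),s(v))\prod_{j=1}^d\chi'(v_j).
\end{gather*}
The essential feature is that $s(v)$ is affine. Write $\bm x_i,\bm s_i,w_i$ for the values at $\bm v_i$, and let $f^{\rm lat}_n$ minimize
\begin{equation}\label{eq:latrisk}
\cL^{\rm lat}_n(f)=\frac1n\sum_{i=1}^nw_i\big(f(\bm x_i)-\varphi(\bm s_i)\big)^2
\end{equation}
over $\cH$. The weights are nonnegative. Like $\cL_n^{\rm net}$, this loss uses $n$ values of the payoff and $n$ values of the network.

\subsection{Analysis of the estimation error}
Since $\cL(f)-\cL(f^*)=\norm{f-f^*}^2$, the generalization error in the sense of \cite{BGJ,XFW} is
\begin{equation}\label{eq:gen}
\cL(f)-\min_{\cH}\cL=\norm{f-f^*}^2-A(\cH)^2 .
\end{equation}
Bounding it by $2\sup_\cH|\cL_n-\cL|$ loses a square when $A(\cH)$ is small. The next lemma avoids that loss. For $K\in\mathbb N$ put
\begin{gather*}
\mathrm{Err}(g,\psi)=\frac1n\sum_{i=1}^nw_ig(\bm x_i)\psi(\bm s_i)-\E[g(X)\psi(S)],\\
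\Delta_{n,K}=\max_{\psi\in\{1,\varphi\}}\ \sup_{\norm{g}_{C^K}\le1}|\mathrm{Err}(g,\psi)|.
\end{gather*}

\begin{lem}\label{lem:oracle}
Let $\epsilon>0$ and $J\ge K+2(K+d)/\epsilon$. If $\cH\cup\{f^*\}$ is $(J,B)$-smooth, then
\[
\norm{f^{\rm lat}_n-f^*}\le A(\cH)+Cn^{\epsilon}\Delta_{n,K}+2n^{-2},
\]
where $C$ depends only on $J,K,B$ and the cube.
\end{lem}
\begin{proof}
For $0<\tau\le1$ and $g\in C^J$,
\[
\norm{g}_{C^K}\le C\big(\tau^{-K-d/2}\norm{g}+\tau^{J-K}\norm{g}_{C^J}\big).
\]
Indeed, on a subcube of side $\tau(b-a)$ one compares $g$ with its Taylor polynomial of degree $J-1$ and uses the equivalence of norms on polynomials. Take $\tau=n^{-\epsilon/(K+d)}$ and $g=f-f^*$ with $f\in\cH$. This gives $\norm{g}_{C^K}\le Cn^\epsilon(\norm{g}+n^{-2})$.

Expanding the squares in \eqref{eq:latrisk}, we find
\[
\cL^{\rm lat}_n(f)-\cL^{\rm lat}_n(f^*)-\norm{g}^2=\mathrm{Err}\big(g(f+f^*),1\big)-2\,\mathrm{Err}(g,\varphi).
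\]
The right side is at most $\delta(\norm{g}+n^{-2})$ in absolute value, where $\delta=Cn^\epsilon\Delta_{n,K}$. Apply this to $f_n^{\rm lat}$ and to a best approximation of $f^*$. With $y=\norm{f_n^{\rm lat}-f^*}$ and $A=A(\cH)$, minimality gives
\[
(y-A-\delta)(y+A)\le2\delta n^{-2}.
\]
If $y>A+\delta+2n^{-2}$, the first factor exceeds $2n^{-2}$ and the second exceeds $\delta$, which is impossible. $\square$
\end{proof}

\section{Main Results}\label{sec:main}
The constants $c,C>0$ may change from line to line and never depend on $n$.

\subsection{Lattice-based convergence rate}
Let $\mathcal G$ be the set of functions $G:\R^N\to\mathbb C$ with the following properties. There are $M$ hyperplanes with normals in a subspace of dimension $k$. On each of their cells $P$, the function $G$ agrees with a smooth $G_P$ that is supported in $[0,1]^N$ and has $\norm{G_P}_{C^{(N+1)^2}}\le1$. If $r=1$, then $G$ is continuous.

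Such functions have little mixed smoothness along the coordinate axes. The next lemma says that their Fourier transforms nevertheless obey a sum of Korobov-type bounds of order $\alpha$ in rotated coordinates. It is proved in \ref{app:fourier}.

\begin{lem}\label{lem:fourier}
There is $C=C(N,M)$ such that every $G\in\mathcal G$ admits a set $\mathcal O$ of at most $C$ orthogonal matrices with
\[
|\widehat G(\xi)|\le C\sum_{O\in\mathcal O}\Omega(O\xi)\quad(\xi\in\R^N),\qquad\text{where }\ \Omega(\xi)=\prod_{j=1}^N(1+|\xi_j|)^{-\alpha}.
\]
\end{lem}

A random lattice rule is insensitive to these rotations.

\begin{lem}\label{lem:lattice}
Let $1/\alpha<q\le2$. There is $C=C(N,M,k,r,q)$ such that for all $G\in\mathcal G$ and $\lambda\ge1$,
\[
\PP\Big\{\Big|\frac1n\sum_{i=1}^nG(\bm v_i)-\int G\Big|>\lambda n^{-1/q}\Big\}\le C\lambda^{-1/2}.
\]
\end{lem}
\begin{proof}
The function $\Omega(O\,\cdot)$ varies by a bounded factor on each unit cube, and $\int\Omega^q<\infty$. Hence $\sum_{\bm h\in\Z^N}\Omega(O\bm h)^q\le C$ uniformly in $O$. If $\bm h\ne0$, some coordinate of $O\bm h$ has modulus at least $N^{-1/2}$, so $\Omega(nO\bm h)\le Cn^{-\alpha}\Omega(O\bm h)$. Lemma \ref{lem:fourier} therefore gives
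\begin{equation}\label{eq:sums}
\sum_{\bm h}|\widehat G(\bm h)|^q\le C,\qquad\sum_{\bm h\ne0}|\widehat G(n\bm h)|^2\le Cn^{-2\alpha}.
\end{equation}

Call $\bm h\neq0$ dual if $\bm h\cdot\bm z\equiv0\pmod n$. Given $\bm z$, Parseval's identity shows that the mean square of the error over $\bm\gamma$ is the sum of $|\widehat G(\bm h)|^2$ over the dual vectors. Each $\bm h\notin n\Z^N$ is dual with probability $1/n$.

Put $\vartheta=\lambda n^{-1/q}$. Use a union bound for the event that some $\bm h\notin n\Z^N$ with $|\widehat G(\bm h)|>\vartheta$ is dual, and Chebyshev's inequality on its complement. The probability in the lemma is then at most
\[
\frac1n\sum_{\bm h}\min\Big(1,\frac{|\widehat G(\bm h)|^2}{\vartheta^2}\Big)+\frac1{\vartheta^2}\sum_{\bm h\ne0}|\widehat G(n\bm h)|^2 .
\]
By \eqref{eq:sums} and $\min(1,y^2)\le y^q$, this is at most $C\lambda^{-q}+C\lambda^{-2}$. Finally, $q>1/2$. $\square$
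\end{proof}

We next make the estimate uniform over smooth functions of the input.

\begin{thm}\label{thm:uniform}
Under Framework \ref{frame}, let $\varphi$ be of type $(k,r)$ and let $K=(N+1)^2+3d+3$. For every $\epsilon\in(0,1)$ there is $C$ such that
\[
\PP\{\Delta_{n,K}>\lambda n^{-\alpha+\epsilon}\}\le C\lambda^{-1/2}
\]
for all primes $n$ and all $\lambda>0$. The constant depends on $\varphi$ only through its type and its constants.
\end{thm}
\begin{proof}
A function $g$ with $\norm{g}_{C^K}\le1$ extends to a function of period $2(b-a)$ in each variable with bounded $C^K$ norm. Thus $g=\sum_{\bm j\in\Z^d}c_{\bm j}e_{\bm j}$, where $e_{\bm j}(x)=\exp(\pi\mathrm i\,\bm j\cdot x/(b-a))$ and $|c_{\bm j}|\le C(1+|\bm j|)^{-K}$.

For $\psi\in\{1,\varphi\}$ consider
\[
G_{\bm j}(v)=w(v)\,e_{\bm j}(x(v))\,\psi(s(v)).
\]
The weight $w$ is smooth on $\R^N$ and supported in the unit cube. Since $s(v)$ is affine, the singularities of $G_{\bm j}$ lie on $M$ hyperplanes with normals in a subspace of dimension $k$. By the chain rule, $G_{\bm j}$ belongs to $\mathcal G$ after division by $C\rho^C(1+|\bm j|)^{(N+1)^2}$. Also
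\[
\int G_{\bm j}=\E[e_{\bm j}(X)\psi(S)\zeta(S/\rho)].
\]
By \eqref{eq:density}, removing $\zeta$ changes this by at most $C\exp(-c\log^2\rho)\le Cn^{-2}$.

Let $\lambda\ge1$. Apply Lemma \ref{lem:lattice} with $1/q=\alpha-\epsilon/2$ and with $\lambda(1+|\bm j|)^{2d+2}$ in place of $\lambda$. The failure probabilities sum to at most $C\lambda^{-1/2}$. Outside their union,
\[
|\mathrm{Err}(e_{\bm j},\psi)|\le C\lambda\rho^Cn^{-\alpha+\epsilon/2}(1+|\bm j|)^{K-d-1}
\]
for all $\bm j$ and both $\psi$. Multiply by $|c_{\bm j}|$ and sum. Since $\rho^C=O(n^{\epsilon/2})$, we obtain $\Delta_{n,K}\le C\lambda n^{-\alpha+\epsilon}$. Rescaling $\lambda$ proves the claim, which is trivial for bounded $\lambda$. $\square$
\end{proof}

This leads to the main theorem.

\begin{thm}\label{thm:main}
Under Framework \ref{frame}, let $\varphi$ be of type $(k,r)$ and let $\epsilon\in(0,1)$. There is $J=J(d,D,\epsilon)\ge d$ such that the following hold for every $(J,B)$-smooth class $\cH$ and every prime $n$.
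\begin{enumerate}
\item[(i)] For all $\lambda>0$,
\[
\PP\big\{\norm{f^{\rm lat}_n-f^*}>A(\cH)+\lambda n^{-1-r/k+\epsilon}\big\}\le C\lambda^{-1/2}.
\]
\item[(ii)] The pointwise median $\bar f_n$ of nine independent copies of $f_n^{\rm lat}$ satisfies
\[
\E\norm{\bar f_n-f^*}^2\le10A(\cH)^2+Cn^{-2-2r/k+2\epsilon}.
\]
\end{enumerate}
The constant $C$ depends on $\cH$ only through $B$, and on $\varphi$ only through its type and its constants.
\end{thm}
\begin{proof}
Enlarge $B$ so that $\norm{f^*}_{C^J}\le B$. Part (i) follows from Lemma \ref{lem:oracle} and Theorem \ref{thm:uniform}, both used with $\epsilon/2$, because $n^{-2}\le n^{-\alpha}$.

For (ii), let $Z$ be the fifth smallest of the nine values of $\norm{f_n^{\rm lat}-f^*}-A(\cH)$. The median of nine numbers lies between the minimum and the maximum of any five of them. Using the five best runs, we get $\norm{\bar f_n-f^*}^2\le5(A(\cH)+Z)^2$. If $Z$ exceeds a threshold, then at least five runs do. By (i) and independence,
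\[
\PP\{Z>\lambda n^{-\alpha+\epsilon}\}\le C\lambda^{-5/2}.
\]
Hence $\E Z^2\le Cn^{-2\alpha+2\epsilon}$. $\square$
\end{proof}

By \eqref{eq:gen}, the generalization error of one run is
\[
O\big(A(\cH)\,n^{-\alpha+\epsilon}+n^{-2\alpha+2\epsilon}\big)
\]
in probability. This applies in particular to the fixed swish class of \cite{XFW}, and it needs no identifiability or convexity assumption. By Remark \ref{rem:class}, one class with $A(\cH)\le n^{-2}$ serves all payoffs with common constants. For that class the total mean squared error of $\bar f_n$ is $O(n^{-2\alpha+2\epsilon})$. We now show that this exponent is optimal.

\begin{thm}\label{thm:optimal}
Under Framework \ref{frame}, fix $k$ and $r$. There are $c>0$ and a family $\mathcal P$ of piecewise affine payoffs of type $(k,r)$, with common constants, that have the following property. If an algorithm computes $\hat f$ from at most $n$ values of $\varphi$, at points chosen adaptively and at random, then
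\[
\sup_{\varphi\in\mathcal P}\E\norm{\hat f-f^*}^2\ge c\,n^{-2-2r/k}.
\]
\end{thm}
\begin{proof}
The density of $S_{1:k}$ is continuous, so it is bounded below on some cube $Q\subset\R^k$. Let $\mathcal P$ consist of the functions
\[
\pm\big(\omega-|s_{1:k}-y|_\infty\big)_+^r,\qquad y\in Q,\quad0<\omega\le1 .
\]
They have common constants, with $M\le k^2+2k$. For $\omega=cn^{-1/k}$, we can choose $2n$ nonnegative members $\varphi_1,\dots,\varphi_{2n}$ with disjoint supports in $Q\times\R^{D-k}$. Their targets satisfy
\[
\norm{f_j^*}\ge\E\varphi_j(S)\ge c\,\omega^{k+r}.
\]

Fix the random input of the algorithm and answer its queries with zero. At least $n$ of the $\varphi_j$ vanish at all the queried points. For each such $j$, the algorithm returns the same output for $\varphi_j$ and $-\varphi_j$. The average of the two squared errors is therefore at least $\norm{f_j^*}^2$. Averaging over $j$ and over the random input proves the claim. $\square$
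\end{proof}

\subsection{Scrambled-net-based convergence rate}
In this subsection $\bm u_1,\dots,\bm u_n$ is a scrambled separated $(t,m,N)$-net. Let $E_{j,l}$ denote averaging in coordinate $j$ over dyadic intervals of length $2^{-l}$. The first lemma is a form of Owen's variance decomposition \cite{Owen97}. It says that fine interactions are integrated no better than by MC.

\begin{lem}\label{lem:variance}
Let $v\subseteq\{1,\dots,N\}$ and $l|v|\ge m+t$. For $F\in L^2$ put $F^\circ=\prod_{j\in v}(I-E_{j,l})F$. Then
\[
\E\Big(\frac1n\sum_{i=1}^nF(\bm u_i)-\int F\Big)^2\ge\frac1n\norm{F^\circ}_{L^2}^2 .
\]
\end{lem}
\begin{proof}
Let $i\ne i'$. By separation, the two points differ within the first $l$ digits of some coordinate $j\in v$. The later digits of $u_{i,j}$ are uniform. They are independent of its first $l$ digits, of the other coordinates of $\bm u_i$, and of $\bm u_{i'}$, taken together. Since $E_{j,l}F^\circ=0$, we get $\E[F^\circ(\bm u_i)\Psi(\bm u_{i'})]=0$ for every $\Psi\in L^2$.

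Put $Z=\sum_iF^\circ(\bm u_i)$ and $W=\sum_i(F(\bm u_i)-\int F)$. As $F\mapsto F^\circ$ is an orthogonal projection, $\E Z^2=\E[ZW]=n\norm{F^\circ}_{L^2}^2$. The Cauchy--Schwarz inequality gives $\E W^2\ge n\norm{F^\circ}_{L^2}^2$. $\square$
\end{proof}

We also need a crude moment bound, which is proved in \ref{app:moment}.

\begin{lem}\label{lem:moment}
Let $q\ge2$ and $\Gamma=C(m+1)^Nq^{N/2}$ with a suitable $C=C(t,N)$. Every bounded measurable $F$ satisfies
\[
\Big\Vert\sum_{i=1}^nF(\bm u_i)-n\int F\Big\Vert_{L^q(\PP)}\le\Gamma\sqrt n\,\norm{F}_{L^2}+\Gamma^2\norm{F}_\infty .
\]
\end{lem}

We first treat a nonsmooth payoff and a smooth network.

\begin{thm}\label{thm:kink}
Let $r\in\{0,1\}$ and $\ell\ge2r+2$, and let $F\in L^q$ for all $q<\infty$. Suppose that $F=F_0\pm G_+^r$ near a point $u^0\in(0,1)^N$, where $F_0$ and $G$ are $C^2$, $G(u^0)=0$, and at least $\ell$ first partial derivatives of $G$ are nonzero at $u^0$. Fix $B$. For all large $n=2^m$ and every $(d,B)$-smooth class with a free intercept,
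\[
\E\norm{f_n^{\rm net}-f^*}^2\ge c\,n^{-1-(2r+1)/\ell}.
\]
\end{thm}
\begin{proof}
Let $v$ be a set of $\ell$ such coordinates, fix $j_0\in v$, and put $\nu=(\partial_jG(u^0))_{j\in v}$. On $Q=[-1/2,1/2]^v$ consider the projection $\Pi=\prod_{j\in v}(I-\int dy_j)$ and the functions
\[
\psi_\tau(y)=(\tau+\nu\cdot y)_+^r,\qquad|\tau|\le|\nu_{j_0}|/2 .
\]
A function annihilated by $\Pi$ is a sum of functions that each omit a variable. Its mixed derivative in all $\ell$ variables therefore vanishes as a distribution. The mixed derivative of $\psi_\tau$ does not vanish, because the hyperplane $\tau+\nu\cdot y=0$ meets the interior of $Q$, all $\nu_j$ are nonzero, and $\ell>r$. By continuity in $\tau$, we have $\norm{\Pi\psi_\tau}_{L^2(Q)}\ge2c_0$ for some $c_0>0$.

Fix a small $\eta>0$. Choose a box $V$ around $u^0$ such that $|\nabla G-\nabla G(u^0)|\le\eta$ on a neighborhood of $V$, and such that $G$ changes sign on every segment crossing $V$ in direction $j_0$. Put $l=\lceil(m+t)/\ell\rceil$ and $\omega=2^{-l}$. Fix the coordinates outside $v$, and consider a row of dyadic cubes of side $\omega$ whose axis crosses $V$ in direction $j_0$. The function $G$ vanishes on this axis in some cube. If $z$ is the center of that cube, then
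\[
G(z+\omega y)/\omega=\tau+\nu\cdot y+O(\eta)\qquad(y\in Q)
\]
for some $|\tau|\le|\nu_{j_0}|/2$. So $\omega^{-r}F(z+\omega y)$ equals $\pm\psi_\tau$ plus an affine function, up to $O(\sqrt\eta+\omega)$ in $L^2(Q)$. Since $\ell\geq 2$, $\Pi$ annihilates affine functions. For small $\eta$ and large $n$, the mean square of $F^\circ$ on the cube is thus at least $c_0^2\omega^{2r}$. As the row and the other coordinates vary, these cubes fill a volume of at least $c\,\omega$. Lemma \ref{lem:variance} shows that $W=n^{-1}\sum_iF(\bm u_i)-\int F$ satisfies
\begin{equation}\label{eq:W}
\E W^2\ge c\,\omega^{2r+1}/n\ge c\,n^{-1-(2r+1)/\ell}.
\end{equation}

Truncate $F$ at $\pm n^{1/4}$. This changes its integral by $o(1)$, and it changes a sampled value with probability $O(n^{-8})$. Lemma \ref{lem:moment} with a large fixed $q$ then gives $\PP\{|W|>1\}=O(n^{-8})$. Since $\E W^4=O(1)$, the bound \eqref{eq:W} also holds for $\min(1,|W|)$, with a smaller $c$.

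If $\norm{f_n^{\rm net}-f^*}<1$, the free intercept forces $\sum_if_n^{\rm net}(\bm x_i)=\sum_iF(\bm u_i)$. By the Koksma--Hlawka inequality \cite{Nied}, the sample mean of any $f\in\cH$ is within $CB(\log n)^d/n$ of $\E f(X)$. Since $\int F=\E f^*(X)$, in all cases
\[
\min(1,|W|)\le\norm{f_n^{\rm net}-f^*}+CB(\log n)^d/n .
\]
The last term is negligible because $(2r+1)/\ell<1$. $\square$
\end{proof}

We now treat a smooth payoff and a nonsmooth network. In this example the approximation error is zero, so the squared error equals the generalization error.

\begin{thm}\label{thm:relu}
Let $d\ge3$, and consider $\partial_tu=\Delta u$ with $\varphi(s)=s_1$ and $[a,b]=[0,1]$. Let $\cH$ consist of the ReLU networks of a fixed structure, with all hidden widths at least $4$ and all parameters bounded by a fixed $R\ge2$. There is $C$ such that, for all large $n=2^m$,
\[
n^{-1}(\log n)^{-C}\le\E\norm{f_n^{\rm net}-f^*}^2\le n^{-1}(\log n)^{C}.
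\]
The upper bound also holds for MC samples.
\end{thm}
\begin{proof}
Here $f^*(x)=x_1$ belongs to $\cH$, and $F(u)=u_1+\xi(u)$ with $\xi(u)=\sqrt{2T}\,\Phi^{-1}(u_{d+1})$. Write $g=f-f^*$ for $f\in\cH$. These functions are uniformly bounded and uniformly Lipschitz, so
\begin{equation}\label{eq:sup}
\norm{g}_\infty\le C\norm{g}^{2/(d+2)}.
\end{equation}

Clip $\xi$ at $\pm\log n$. This keeps its mean zero, and it changes a sampled value with probability $o(n^{-8})$. Apply Lemma \ref{lem:moment} to $g^2-2g\xi$ with $q=C\log n$, for $f$ in an $n^{-3}$-cover of $\cH$ in the uniform norm. Such a cover has $n^{O(1)}$ elements. Markov's inequality and a union bound give an event $\mathcal A$ of probability at least $1-n^{-8}$ on which, for all $f\in\cH$,
\begin{equation}\label{eq:unif}
\big|\cL_n^{\rm net}(f)-\cL_n^{\rm net}(f^*)-\norm{g}^2\big|\le\Lambda\Big(\frac{\norm{g}}{\sqrt n}+\frac{\norm{g}_\infty}n+\frac1{n^2}\Big),\qquad\Lambda=(\log n)^C.
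\end{equation}
For $f=f_n^{\rm net}$ this yields $\norm{g}^2\le C\Lambda^2/n$, which proves the upper bound. For MC samples, Bernstein's inequality replaces Lemma \ref{lem:moment}.

For the lower bound, put $l=\lceil(m+t)/3\rceil$ and $\omega=2^{-l}\asymp n^{-1/3}$. Consider the thin ridge
\[
g_0(x)=\big(\omega-|x_1+x_2+x_3-1|\big)_+ .
\]
Three neurons compute $g_0$, a fourth computes $x_1$, and later layers can copy them. So $f^*+\theta g_0\in\cH$ for $|\theta|\le1$. In the first three coordinates, the support of $g_0$ meets $O(\omega^{-2})$ dyadic cubes of side $\omega$, and each contains at most one point. Therefore
\begin{equation}\label{eq:ridge}
\norm{g_0}^2\le C/n,\qquad\frac1n\sum_{i=1}^ng_0(\bm x_i)^2\le C/n .
\end{equation}
On at least $c\,\omega^{-2}$ of these cubes, $g_0$ equals $\omega(1-|y_1+y_2+y_3-1|)_+$ in local coordinates $y\in[0,1]^3$. This function has a nonzero mixed derivative. Hence $\norm{g_0^\circ}^2\ge c\,\omega^3$ for $v=\{1,2,3\}$. Lemma \ref{lem:variance} shows that
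\[
Z=\frac1n\sum_{i=1}^ng_0(\bm x_i)\xi(\bm u_i)\qquad\text{satisfies}\qquad\E Z^2\ge c\,n^{-2}.
\]
Applying \eqref{eq:unif} to $f^*\pm g_0$ gives $|Z|\le C\Lambda/n$ on $\mathcal A$. Also $\E[Z^2;\mathcal A^c]=O(n^{-4})$. It follows that, for some $c_1>0$, the event $\mathcal A\cap\{|Z|\ge c_1/n\}$ has probability at least $c\Lambda^{-2}$.

On this event, let $\theta$ be a small constant times the sign of $Z$. By \eqref{eq:ridge},
\[
\cL_n^{\rm net}(f_n^{\rm net})-\cL_n^{\rm net}(f^*)\le C\theta^2/n-2\theta Z\le-c/n .
\]
Insert this into \eqref{eq:unif} and use \eqref{eq:sup}. For $g=f_n^{\rm net}-f^*$ we obtain
\[
c/\Lambda\le\sqrt n\,\norm{g}+C\norm{g}^{2/(d+2)}+1/n .
\]
For large $n$ this forces $\norm{g}\ge c/(\Lambda\sqrt n)$. Thus $\E\norm{g}^2\ge c\,n^{-1}\Lambda^{-4}$. $\square$
\end{proof}

\subsection{Applications to heat and Black--Scholes equations}\label{sec:app}
\begin{lem}\label{lem:models}
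Framework \ref{frame} holds for \eqref{eq:pde} in each of the following cases.
\begin{enumerate}
\item[(i)] $\mu$ and $\sigma$ are constant, $\sigma$ is invertible, and $S=S_T$.
\item[(ii)] $\mu(x)=\mathrm{diag}(x)\bar\mu$ and $\sigma(x)=\mathrm{diag}(x)\bar\sigma$ with $\bar\sigma$ invertible, $a>0$, and $S=S_T$.
\item[(iii)] $\mu$ and $\sigma$ are smooth and bounded, with bounded derivatives of all orders, $\sigma\sigma^*$ is uniformly positive definite, and $S$ is the whole Euler--Maruyama path with a fixed number of steps. In this case $f^*$ is the Euler approximation of $u(T,\cdot)$.
\end{enumerate}
\end{lem}
\begin{proof}
In (i) and (iii), $p$ is a product of Gaussian densities with uniformly nondegenerate, bounded covariances. Each derivative is bounded by a polynomial times $\exp(-c|s|^2)$.

In (ii), $p$ is lognormal. On the positive orthant, each derivative is bounded by $C_\beta\exp(-c\sum_j\log^2s_j)$. This tends to zero at the boundary, so the extension by zero is smooth and satisfies \eqref{eq:density}. $\square$
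\end{proof}

In case (iii) the payoff depends only on the last state, so $k\le d$. The exponent in Theorem \ref{thm:main} thus does not depend on the number of time steps.

Finally, we compare the two methods in the Black--Scholes model of \cite[Section 4.2]{XFW}. There $\bar\sigma$ is a positive diagonal matrix times the Cholesky factor of the correlation matrix with off-diagonal entries $1/2$. The Brownian value is generated as $B_T=\sqrt T\,\Phi^{-1}(U_{(d+1):2d})$.

\begin{thm}\label{thm:bs}
In this model let $d\ge3$, $\kappa>0$ and $\epsilon>0$. Let $\cH$ be a class from Remark \ref{rem:class} with $J$ sufficiently large and $A(\cH)\le n^{-2}$. For large $n$, the mean squared errors satisfy the following bounds.
\begin{center}
\begin{tabular}{lll}
\hline
Payoff & Scrambled Sobol' & Median of lattices\\
\hline
Basket put $(\kappa-d^{-1}\sum_js_j)_+$ & $\ge c\,n^{-1-3/(2d)}$ & $\le Cn^{-4+\epsilon}$\\
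Rainbow put $(\kappa-\min_js_j)_+$ & $\ge c\,n^{-1-3/(d+1)}$ & $\le Cn^{-2-2/d+\epsilon}$\\
Digital basket $\bm1\{d^{-1}\sum_js_j<\kappa\}$ & $\ge c\,n^{-1-1/(2d)}$ & $\le Cn^{-2+\epsilon}$\\
\hline
\end{tabular}
\end{center}
\end{thm}
\begin{proof}
The payoffs have types $(1,1)$, $(d,1)$ and $(1,0)$. The upper bounds follow from Theorem \ref{thm:main} and Lemma \ref{lem:models}.

For the lower bounds we use Theorem \ref{thm:kink}; the labels are bounded. Column $j$ of the Cholesky factor has the diagonal entry $\sqrt{(j+1)/(2j)}$, and the entries below it equal $1/\sqrt{2j(j+1)}$. Thus all entries of $\bar\sigma$ on and below the diagonal are positive.

For the two baskets take $G=\kappa-d^{-1}\sum_jS_{T,j}$, viewed as a function of $U$. It has a zero, and all $2d$ of its partial derivatives are negative. So $\ell=2d$.

For the rainbow put, choose a point at which $S_{T,d}=\kappa$ and $S_{T,j}>\kappa$ for $j<d$. One exists because $\bar\sigma$ is invertible. Near it $F=(\kappa-S_{T,d})_+$, and $S_{T,d}$ has nonzero derivatives in $U_d,U_{d+1},\dots,U_{2d}$. So $\ell=d+1$. $\square$
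\end{proof}

For the rainbow put with $d=50$, the exponent is $2.04$ for lattices and less than $1.06$ for scrambled Sobol' points.

\section{Conclusion}\label{sec:conc}
The two smoothness assumptions in \cite{XFW} play different roles. Flat kinks in the payoff slow down scrambled nets, but they do not prevent fast learning. With a known smooth density and smooth networks, weighted ERM on random lattices attains the best exponent available to any algorithm that samples the payoff. Kinks in the network have another effect: spare ReLU neurons can fit the noise on a slab too thin for a scrambled net to balance, and the MC exponent returns.

We have not controlled the dependence of the constants on $d$, and we report no experiments. The weights in \eqref{eq:latrisk} are very uneven in high dimension, so the comparison of exponents does not predict which method wins at practical sample sizes when $d=50$. The conditional hardness results of \cite{Feischl} suggest that a strong dependence on the size of the problem cannot be avoided in general. Curved kinks, degenerate diffusions and the error of the optimizer remain open.

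\appendix
\section{Fourier decay of piecewise smooth functions}\label{app:fourier}
We prove Lemma \ref{lem:fourier}. Let $P\subset\R^k$ be a convex polyhedron of dimension $j$, cut out of its affine hull by at most $M$ half-spaces. For smooth $\psi$ supported in the ball of radius $\sqrt N$, put
\[
I_P(\psi)=\int_P\psi(y)e^{-2\pi\mathrm i\,\xi\cdot y}\,dy,
\]
where $dy$ is $j$-dimensional measure. We claim that
\begin{equation}\label{eq:face}
|I_P(\psi)|\le C\norm{\psi}_{C^{j^2}}\sum_{(e_1,\dots,e_j)}\ \prod_{i=1}^j(1+|e_i\cdot\xi|)^{-1}.
\end{equation}
The sum runs over at most $C=C(N,M)$ orthonormal bases of the direction space of $P$, and these bases depend only on $P$.

We use induction on $j$, the case $j=0$ being trivial. Let $\eta$ be the projection of $\xi$ on the direction space. If $|\eta|\le1$, the claim holds with any basis. Otherwise put $\theta=\eta/|\eta|$. The divergence theorem gives
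\[
2\pi\mathrm i\,|\eta|\,I_P(\psi)=I_P(\partial_\theta\psi)-\sum_{P'}(\theta\cdot\nu_{P'})\,I_{P'}(\psi),
\]
where $P'$ runs over the facets of $P$ and $\nu_{P'}$ is the outer unit normal within the affine hull. Using this identity $j$ times, we obtain
\[
|I_P(\psi)|\le C|\eta|^{-j}\norm{\psi}_{C^j}+|\eta|^{-1}\sum_{P'}\sum_{l=0}^{j-1}|I_{P'}(\partial_\theta^l\psi)| .
\]
Every unit vector $e$ in the direction space satisfies $1+|e\cdot\xi|\le2|\eta|$. So the first term is covered by any fixed basis. For the other terms, apply the induction hypothesis and append $\nu_{P'}$ to each basis belonging to $P'$. Since $(j-1)+(j-1)^2\le j^2$, this proves \eqref{eq:face}.

Now let $G\in\mathcal G$. Rotate the coordinates so that each cell has the form $P\times\R^{N-k}$. Take the Fourier transform of its smooth piece in the last $N-k$ variables, integrating by parts twice in each. The result is a function on $\R^k$ whose $C^{k^2}$ norm is at most $C\prod_{i>k}(1+|\xi_i|)^{-2}$. Apply \eqref{eq:face} and sum over the at most $2^M$ cells. In the original coordinates,
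\begin{equation}\label{eq:r0}
|\widehat G(\xi)|\le C\sum_{O\in\mathcal O}\ \prod_{i\le k}(1+|(O\xi)_i|)^{-1}\prod_{i>k}(1+|(O\xi)_i|)^{-2}.
\end{equation}
This uses at most $N^2+2N$ derivatives, and it settles the case $r=0$.

If $r=1$, then $G$ is Lipschitz. Its weak first derivatives are piecewise smooth on the same cells, so \eqref{eq:r0} holds for them as well. Consequently the right side of \eqref{eq:r0} may be multiplied by $C(1+|\xi|)^{-1}$. It remains to note that
\[
(1+|\xi|)^{-1}\le\prod_{i\le k}(1+|(O\xi)_i|)^{-1/k}
\]
and that $\alpha=1+1/k\le2$. $\square$

\section{Moments of scrambled net sums}\label{app:moment}
We prove Lemma \ref{lem:moment}. Put $L=m+t$. The function $F-\int F$ is the sum of the remainder $F-\prod_jE_{j,L}F$ and the Haar components
\[
F_{v,\bm l}=\prod_{j\in v}(E_{j,l_j+1}-E_{j,l_j})\prod_{j\notin v}E_{j,0}\,F,\qquad v\ne\emptyset,\quad\bm l\in\{0,\dots,L-1\}^v .
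\]
There are $(L+1)^N$ terms. Each term $\Psi$ has $\norm{\Psi}_\infty\le2\norm{F}_\infty$ and $\norm{\Psi}_{L^2}\le\norm{F}_{L^2}$. We claim that
\begin{equation}\label{eq:square}
\Big\Vert\sum_i\Psi(\bm u_i)\Big\Vert_{L^q(\PP)}\le Cq^{N/2}\Big\Vert\sum_i\Psi(\bm u_i)^2\Big\Vert_{L^{q/2}(\PP)}^{1/2}.
\end{equation}

Consider first the remainder. By separation, distinct points differ within the first $L$ digits of every coordinate. Given these digits, the summands are independent and centered. So \eqref{eq:square} is the Marcinkiewicz--Zygmund inequality.

Next let $\Psi=F_{v,\bm l}$. If $\sum_{j\in v}(l_j+1)\le m-t$, the sum vanishes by the net property. Otherwise each dyadic box with depths $\bm l$ contains at most $2^{t+N}$ points. Condition on all coins except those acting on digit $l_j+1$ of coordinate $j$, for $j\in v$. The values $|\Psi(\bm u_i)|$ are then fixed. The sum is a polynomial of degree $|v|$ in independent signs, with one distinct monomial for each box. Its conditional second moment is at most $2^{t+N}\sum_i\Psi(\bm u_i)^2$. Bonami's inequality \cite[Theorem 9.21]{ODonnell} bounds the $L^q$ norm of such a polynomial by $(q-1)^{|v|/2}$ times its $L^2$ norm. This proves \eqref{eq:square}.

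Normalize $\norm{F}_\infty=1$ and put $\tau=\norm{F}_{L^2}^2$. Let $Y\le n$ be the supremum of $\norm{\sum_ih(\bm u_i)}_{L^q(\PP)}$ over all $h$ with $0\le h\le1$ and $\int h\le\tau$. Each function $\Psi^2/4$ is such an $h$. Summing \eqref{eq:square} over the terms gives
\[
\Big\Vert\sum_iF(\bm u_i)-n\int F\Big\Vert_{L^q(\PP)}\le\Gamma\sqrt Y .
\]
The same bound holds for each admissible $h$, because $|h|\le1$ and $\int h^2\le\tau$. Hence $Y\le n\tau+\Gamma\sqrt Y$, and so $\sqrt Y\le\sqrt{n\tau}+\Gamma$. $\square$

\end{document}
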